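# Regularization without the adjoint: when an approximate operator suffices, and at what cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear ill-posed equations $Tx=y$ in real Hilbert spaces when $T$ can be applied to vectors but its adjoint cannot. The prior information consists of an approximation $C$ with nonclosed range and a bound $\|(T-C)z\|^2\le\rho^2\|Cz\|^2+\|Dz\|^2$, where $0<\rho<1$ and $D$ is an arbitrary known bounded operator. We prove that a deterministic regularization method for all such $T$ exists if and only if the positive part of $D^*D-(1-\rho^2)C^*C$ is compact. We also determine the worst-case number of evaluations of $T$ needed to satisfy the discrepancy principle with a bounded reconstruction. The result is sharp up to constant factors, in this number and in the tolerance, that are independent of $C$, $D$ and the noise level. A new deterministic iteration attains the bound, and randomization cannot improve it. We apply the results to models of image deblurring.

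## 1 Introduction

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between real separable Hilbert spaces. We want to approximate the minimal norm solution $x^\dagger$ of a solvable equation

$$Tx=y \tag{1.1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. The classical regularization methods [10] use the adjoint $T^*$, which is often unavailable when $T$ is given by a simulation code.

Donatelli and Hanke [8] showed that $T^*$ can be avoided if one knows an operator $C$ with

$$\|(C-T)z\|\le\rho\|Tz\|,\qquad z\in\mathcal X, \tag{1.2}$$

for some $\rho<1/2$. Later variants of their iteration, such as [4], rest on this assumption too. In their deblurring application they could not verify (1.2). What they knew was that $T-C$ is the sum of a matrix of small norm and a matrix of small rank. This raises two questions. How close must $C$ be to $T$ for *any* method to succeed without the adjoint? And what does it cost if (1.2) fails in some directions?

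We answer both questions for the classes $\mathcal T$ of all operators $T$ with

$$\|(T-C)z\|^2\le\rho^2\|Cz\|^2+\|Dz\|^2=\|Ez\|^2,\qquad z\in\mathcal X. \tag{1.3}$$

Here $0\le\rho<1$, the *defect* $D$ is any known bounded operator from $\mathcal X$ to a Hilbert space, and $E=(\rho^2C^*C+D^*D)^{1/2}$. Expanding the squares shows that (1.2) is exactly (1.3) with $D=0$ and with $C/(1-\rho^2)$ in place of $C$. An error of small norm corresponds to $D=\varepsilon I$, and an error of small rank with known row space to a defect of finite rank.

For $\rho>0$ and $C$ with nonclosed range, the results are the following.

- A deterministic adjoint-free regularization method for $\mathcal T$ exists if and only if the positive part of $E^2-C^*C$ is compact (Theorem 11). In other words, the relative error must be at most one, up to a compact perturbation.
- The number of evaluations of $T$ needed to meet the discrepancy principle with a bounded reconstruction is given by the truncated log-determinant (2.3), up to constant factors in the cost and in the tolerance (Theorems 4 and 8). The lower bound covers all randomized methods.
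- If the singular values of $C$ decay like a power, a relative error below one costs $\log(1/\delta)$ evaluations, up to constants. A defect of rank $k$ can raise this to $(k+1)\log(1/\delta)$, and no further. A relative error of one or more costs as many evaluations as $C$ has singular values above $\delta$ (Corollary 10).

Earlier work on adjoint-free regularization analyzes particular methods, for example GMRES [5], iterations with an unmatched backprojector [9], and random descent [14]. For the complexity of operator equations when the adjoint is available, see Nemirovsky [16].

The closest lower bounds come from transpose-free linear algebra. Dereziński, Epperly and Meyer [7] prove that randomized methods need $n/2$ forward products to solve an orthogonal system of large order $n$; see also [6, 13]. They also show that, when the transpose is available, $k$ large outlying singular values contribute an additive term $k$. In our setting $k$ multiplies the logarithm. Such products occur in upper bounds for conjugate gradients with isolated small eigenvalues [1], whereas we obtain them as lower bounds for all adjoint-free methods. Boullé, Halikias, Otto and Townsend [2], and Gallmeier and Otto [11], approximate the whole operator from forward evaluations. We use the projection of [2] as a preliminary step, but solving (1.1) can be exponentially cheaper than approximating $T$. We are not aware of an earlier necessary and sufficient condition, or of matching cost bounds, for the classes (1.3).

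Section 2 introduces the cost function and the algorithm, which is analyzed in Section 3. Section 4 proves its optimality, and Section 5 settles the existence question. Section 6 treats image deblurring, and Section 7 summarizes the results and their limits.

## 2 A deflated preconditioned iteration

An *adjoint-free method* knows $C,D,\rho,\delta$ and $y^\delta$. It chooses vectors $z_1,z_2,\dots$, each depending on the earlier answers, receives $Tz_1,Tz_2,\dots$, and returns $x^\delta$ after finitely many steps. Arithmetic is exact, and only evaluations of $T$ are counted. In Sections 2–4 the rules of a method are assumed to be measurable.

Call $(T,y^\delta)$ *admissible* if $T\in\mathcal T$ and $\|Tx-y^\delta\|\le\delta$ for some $x$ with $\|x\|\le1$. For $\tau\ge1$, let $N_\tau(\delta)$ be the least number of evaluations with which a deterministic method achieves

$$\|x^\delta\|\le\tau,\qquad\|Tx^\delta-y^\delta\|\le\tau\delta \tag{2.1}$$

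for every admissible pair. Define $N^{\rm ran}_\tau(\delta)\le N_\tau(\delta)$ in the same way for randomized methods that succeed with probability at least $1/2$ for each admissible pair.

Criterion (2.1) expresses order optimality in the sense of Miller [15]. For every bounded operator $S$ it gives

$$\|S(x^\delta-x)\|\le(\tau+1)\sup\{\|Sz\|:\|z\|\le1,\ \|Tz\|\le\delta\},$$

and the supremum is a lower bound for the worst-case error on the unit ball even when $T$ is known. Conversely, such estimates for $S=I$ and $S=T$ imply (2.1) with another constant.

To measure the failure of closeness, consider for $t>1$ the inequality

$$\|Ez\|^2\le(1-t^{-2})\big(\|Cz\|^2+t^2\delta^2\|z\|^2\big). \tag{2.2}$$

Let $\kappa(t)\in\mathbb N_0\cup\{\infty\}$ be the largest dimension of a subspace whose nonzero elements all violate (2.2). Let $\mathcal W_t$ be the spectral subspace of $E^2-(1-t^{-2})(C^*C+t^2\delta^2I)$ for $(-\infty,0]$. Then (2.2) holds on $\mathcal W_t$, and $\mathcal W_t$ has codimension $\kappa(t)$.

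The function $\kappa$ is nonincreasing and vanishes for $t\ge1+\|E\|/\delta$. A strict violation on a finite-dimensional subspace persists when $t$ is increased slightly. Hence there are numbers $t_1\ge t_2\ge\dots\ge1$, depending on $\delta$, such that

$$\kappa(t)\ge j\iff t<t_j.$$

We put $t_0=\infty$. For $m\ge0$, let $s_m$ be the least $s\ge0$ for which the spectral projector of $E$ for $(s,\infty)$ has rank at most $m$. If $E$ is compact, this is its $(m+1)$st singular value. For $a\ge2$ the cost function is

$$\Phi_a(\delta)=\min_{m\ge0}\Big(m+\sum_{j=0}^{\kappa(a)}\log\big(3+\min\{t_j,\,s_m/\delta\}\big)\Big). \tag{2.3}$$

In particular,

$$\kappa(a)+1\le\Phi_a(\delta)\le(\kappa(a)+1)\log(3+\|E\|/\delta). \tag{2.4}$$

We now construct the algorithm. Fix $a\ge2$ with $k=\kappa(a)<\infty$, and put $\alpha=a^2\delta^2$ and $\mathcal W=\mathcal W_a$. We treat the data as one more column of the operator. On $\widehat{\mathcal X}=\mathcal X\times\mathbb R$ define

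$$Az=(Tx-\lambda y^\delta,\sqrt\alpha\,z),\qquad Bz=(Cx-\lambda y^\delta,\sqrt\alpha\,z),\qquad z=(x,\lambda).$$

Both operators are bounded below. We identify $\mathcal X$ with $\mathcal X\times\{0\}$, so that $\mathcal W$ has codimension $k+1$ in $\widehat{\mathcal X}$. Let $P$ be the orthogonal projector onto $B\mathcal W$.

**Proposition 1** *For $T\in\mathcal T$ and $w\in\mathcal W$,*

$$\|(A-B)w\|^2\le(1-a^{-2})\|Bw\|^2,\qquad\|Aw\|\le a\|PAw\|,\qquad\|Bw\|\le2a^2\|PAw\|. \tag{2.5}$$

*Proof:* The first inequality combines (1.3) and (2.2). Expanding it gives

$$\|Aw\|^2+a^{-2}\|Bw\|^2\le2\langle Aw,Bw\rangle\le2\|PAw\|\,\|Bw\|.$$

The left side is at least $2a^{-1}\|Aw\|\|Bw\|$, and at least $a^{-2}\|Bw\|^2$. This proves the other two inequalities. □

Thus $B$ is a reliable model of $A$ on $\mathcal W$. It does not suffice to evaluate $A$ on an arbitrary complement $\mathcal V$ of $\mathcal W$, because $A\mathcal V$ and $A\mathcal W$ may form a very small angle. The algorithm moves $\mathcal V$ until such cancellation is excluded. Progress is measured in the Hilbert norm

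$$|r|^2=\|(I-P)r\|^2+16a^2\|Pr\|^2,\qquad\|r\|\le|r|\le4a\|r\|.$$

**Algorithm I** *Let $m$ attain the minimum in (2.3), and put $\tau=23a^3$.*

1. *Let $Q$ be the spectral projector of $E$ for $(s_m,\infty)$, and evaluate $T$ on a basis of its range. Put $E_0=E(I-Q)$, and define $A_0$ like $A$, with $C+(T-C)Q$ in place of $T$.*

2. *Let $\mathcal V_0$ be the orthogonal complement of $\mathcal W$ in $\widehat{\mathcal X}$ for the norm $\|z\|_0^2=\|A_0z\|^2+\|E_0x\|^2$. Evaluate $A$ on a basis of $\mathcal V_0$.*

3. *For $n=0,1,\dots$, as long as some $v\in\mathcal V_n$ satisfies $\|PAv\|>\|Av\|/(2a)$, choose such a $v$ and compute*
$$h=\operatorname*{argmin}_{w\in\mathcal W}\|Bw-Av\|. \tag{2.6}$$
*Evaluate $Th$, and set*
$$\mathcal V_{n+1}=\operatorname{span}\{v-h\}+\{v'\in\mathcal V_n:\ Av'\perp Av\text{ with respect to }|\cdot|\}.$$

4. *With the final space $\mathcal V_n$, write $z=v+w\in\mathcal V_n\oplus\mathcal W$ and put $\|z\|_*^2=2\|Av\|^2+8\|Bw\|^2$. Return the element $x^\delta$ of minimal norm in the closed convex set*
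$$\{x\in\mathcal X:\ \|(x,1)\|_*\le\tau\delta\}, \tag{2.7}$$
*provided that this set is nonempty.*

Since $h\in\mathcal W$, every $\mathcal V_n$ is a complement of $\mathcal W$, and $A$ is known on it. The test in step 3 is an eigenvalue problem of order $k+1$. Problem (2.6) is a Tikhonov problem for $C$ with $k$ linear constraints. For $k=0$ it is the correction step of [8], except that the penalty acts on the new iterate instead of the increment.

## 3 Convergence analysis of the deflated iteration

We count the steps by means of a determinant, a device familiar from exchange algorithms such as [12]. Fix a basis of $\widehat{\mathcal X}/\mathcal W$. For a complement $\mathcal V$ of $\mathcal W$, let $v_0,\dots,v_k\in\mathcal V$ represent this basis, and let $g(\mathcal V)$ be the Gram determinant of $Av_0,\dots,Av_k$ with respect to $|\cdot|$.

**Proposition 2** *For $T\in\mathcal T$, every iteration in step 3 satisfies*

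$$g(\mathcal V_{n+1})\le\Big(1-\frac1{2a^2}\Big)g(\mathcal V_n).$$

*Proof:* Put $b=4a$, $p=\|PAv\|$, $q=\|(I-P)Av\|$ and $d=\|(I-P)(A-B)h\|$. Since $Bh=PAv$, we have $A(v-h)=(I-P)Av-(A-B)h$. By (2.5),

$$|A(v-h)|^2\le(q+d)^2+b^2\big((1-a^{-2})p^2-d^2\big)\le\frac{b^2}{b^2-1}\,q^2+(1-a^{-2})b^2p^2,$$

where the last step maximizes over $d$. The choice of $v$ gives $b^2p^2\ge4q^2$, and hence $|Av|^2\le\frac54b^2p^2$. Therefore

$$|Av|^2-|A(v-h)|^2\ge\frac{b^2p^2}{a^2}-\frac{q^2}{15a^2}\ge\frac{59}{60a^2}\,b^2p^2\ge\frac{|Av|^2}{2a^2}.$$

The quotient $g(\mathcal V_{n+1})/g(\mathcal V_n)$ does not depend on the basis of $\widehat{\mathcal X}/\mathcal W$. We may thus assume that $v_0=v$ and that the $Av_j$ are orthogonal with respect to $|\cdot|$. The representatives in $\mathcal V_{n+1}$ are then $v-h,v_1,\dots,v_k$, and Hadamard's inequality gives the assertion. □

When the loop ends, the algorithm knows the Tikhonov functional of $T$ on the whole space, up to a constant factor.

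**Proposition 3** *For $T\in\mathcal T$, the norm of step 4 satisfies $\|Az\|\le\|z\|_*\le15a^2\|Az\|$ for all $z\in\widehat{\mathcal X}$.*

*Proof:* Let $z=v+w$. The first inequality follows from $\|Aw\|\le2\|Bw\|$. By the stopping rule,

$$\|PAw\|\le\|Az\|+\frac{\|Av\|}{2a}.$$

With (2.5) we obtain $\|Av\|\le\|Az\|+a\|PAw\|\le(1+a)\|Az\|+\frac12\|Av\|$, so that $\|Av\|\le3a\|Az\|$. Consequently $\|PAw\|\le\frac52\|Az\|$ and $\|Bw\|\le5a^2\|Az\|$. Finally, $18a^2+200a^4\le225a^4$. □

**Theorem 4** *Let $T\in\mathcal T$, $a\ge2$ and $\kappa(a)<\infty$. For any $y^\delta$, Algorithm I uses at most $50a^2(\log a)\,\Phi_a(\delta)$ evaluations of $T$, and every element of (2.7) has a residual of norm at most $\tau\delta$. If $\|y^\delta-y\|\le\delta$ and $\|x^\dagger\|\le1$, then (2.7) is nonempty and*

$$\|x^\delta\|\le\|x^\dagger\|,\qquad\|Tx^\delta-y^\delta\|\le\tau\delta. \tag{3.1}$$

*In particular, $N_{23a^3}(\delta)\le50a^2(\log a)\,\Phi_a(\delta)$.*

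*Proof:* Suppose that $n$ iterations have been performed. Let $\Pi_0$ be the projector onto $\mathcal V_0$ along $\mathcal W$. Let $\lambda_0\ge\dots\ge\lambda_k$ be the singular values of $\Pi_0:\mathcal V_n\to\mathcal V_0$, where both spaces carry the norm $|A\cdot|$. This map preserves classes modulo $\mathcal W$, so Proposition 2 gives

$$\frac n{2a^2}\le\log\frac{g(\mathcal V_0)}{g(\mathcal V_n)}=2\sum_{j=0}^k\log\lambda_j. \tag{3.2}$$

By (1.3), $\|(A-A_0)z\|\le\|E_0x\|$ for $z=(x,\lambda)$. Since $\Pi_0$ is orthogonal for $\|\cdot\|_0$,

$$\|A\Pi_0z\|\le\sqrt2\,\|\Pi_0z\|_0\le\sqrt2\,\|z\|_0\le\sqrt2\,\big(\|Az\|+2\|E_0x\|\big). \tag{3.3}$$

We estimate the last term in two ways. For all $z$,

$$\|E_0x\|\le s_m\|x\|\le(s_m/\delta)\|Az\|.$$

Next let $1\le j\le k$ and $t=t_j$. Then $t>a$ and $\kappa(t)\le j-1$, so $\mathcal W_t$ has codimension at most $j$ in $\widehat{\mathcal X}$. For $z=(x,0)\in\mathcal W_t$ put $r=(\|Cx\|^2+t^2\delta^2\|x\|^2)^{1/2}$. Then

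$$\|Ex\|\le\Big(1-\frac1{2t^2}\Big)r,\qquad r\le t\|Az\|+\|Ex\|.$$

It follows that $\|E_0x\|\le\|Ex\|\le r\le2t_j^3\|Az\|$ on this subspace.

Inserting both estimates into (3.3) and using the min-max principle, we find

$$\lambda_j\le24a\big(3+\min\{t_j,s_m/\delta\}\big)^3,\qquad0\le j\le k.$$

By (3.2), $n\le4a^2(3+\log24a)\,\Phi_a(\delta)$. Steps 1 and 2 use at most $m+k+1\le\Phi_a(\delta)$ evaluations. As $a\ge2$, the total is at most $50a^2(\log a)\,\Phi_a(\delta)$.

By Proposition 3, $\|Tx-y^\delta\|\le\|(x,1)\|_*$, which proves the residual bound. If $\|x^\dagger\|\le1$, then $\|A(x^\dagger,1)\|^2\le\delta^2+2a^2\delta^2\le\frac94a^2\delta^2$. Hence $x^\dagger$ belongs to (2.7), and (3.1) follows. □

A bound on $\|x^\dagger\|$ need not be known. Apply Algorithm I to the data $y^\delta/R$ with noise level $\delta/R$, for $R=1,2,4,\dots$ Stop as soon as its output exists and has norm at most one, and return $R$ times that output.

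**Corollary 5** *Assume that $\kappa(a)<\infty$ for all $\delta>0$. For every $T\in\mathcal T$ and $y\in\mathcal R(T)$, this procedure terminates and $x^\delta\to x^\dagger$ as $\delta\to0$. If $x^\dagger=(T^*T)^\nu w$ with $0<\nu\le1/2$, then*

$$\|x^\delta-x^\dagger\|\le(2\|w\|)^{1/(2\nu+1)}\big((\tau+1)\delta\big)^{2\nu/(2\nu+1)}.$$

*Proof:* By Theorem 4 the procedure stops at the latest at the first $R\ge\|x^\dagger\|$, and then (3.1) holds. If it stops earlier, then $\|x^\delta\|\le R<\|x^\dagger\|$, so (3.1) holds again.

The rest is the usual argument for the residual method. The error $e=x^\dagger-x^\delta$ is bounded and satisfies $\|e\|^2\le2\langle x^\dagger,e\rangle$ and $\|Te\|\le(\tau+1)\delta$. Since $x^\dagger\in\overline{\mathcal R(T^*)}$, this implies $e\to0$. Under the source condition, the interpolation inequality gives $\|e\|^2\le2\|w\|\|Te\|^{2\nu}\|e\|^{1-2\nu}$. □

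## 4 Optimality of the iteration

For the lower bound we let a method interact with a random operator, in the spirit of [3, 7]. The essential part is the following finite-dimensional game.

Fix integers $k,M\ge0$, numbers $\beta\ge1\ge\gamma>0$, a positive diagonal matrix $L=\operatorname{diag}(L_1,\dots,L_k)$ and, if $k\ge1$, positive weights $p_j$ with sum one. Let $G\in\mathbb R^{M\times(k+M)}$, $\psi\in\mathbb R^M$ and $\theta\in\mathbb R^k$ have independent centered Gaussian entries. The entries of $G$ and $\psi$ have variance $\gamma^2/M$, and $\theta_j$ has variance $\beta^2p_j$. A *question* is a vector $\omega=(L\xi,\zeta)\in\mathbb R^k\times\mathbb R^M$, and its *answer* is

$$\eta=\zeta+G\omega,\qquad\varphi=\langle\theta,\xi\rangle+\langle\psi,\eta\rangle. \tag{4.1}$$

The term with $\psi$ conceals $\theta$ until the player has found questions with small $\eta$.

**Lemma 6** *Let a deterministic strategy ask $n$ questions adaptively, and let $\xi,\eta,\varphi$ belong to the last one. Put $b=\log(4/\gamma^2)$.*

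*(i) If $M=0$ and $p_j=1/k$, then $\mathbb P(\varphi>\|\xi\|)\le\beta^2n/k$.*

*(ii) If all $L_j>(\beta/\gamma)^4$, $\ell:=\sum_j\log L_j\ge M\ge2n+4$ and $p_j=(\log L_j)/\ell$, then*

$$\mathbb P\big(\varphi>\|(\xi,\eta)\|\big)\le\beta^2bn/\ell+\gamma^2.$$

*(iii) If $k=0$, $M\ge2n+4$, $e\in\mathbb R^M$ is a fixed unit vector and $0<\varepsilon<1$, then*

$$\mathbb P(\|\eta-e\|\le\varepsilon)\le\frac{bn}{2\log(1/\varepsilon)}.$$

*Proof:* In (i) we may assume $n\le k$. Answers depend linearly on questions. We may therefore pass to adaptively chosen orthonormal questions $\omega_i=(L\xi_i,\zeta_i)$, $1\le i\le n$, whose span contains the original ones.

We use the following standard consequence of orthogonal invariance. Suppose that a standard Gaussian vector or matrix is tested along orthonormal directions, each determined by the earlier results and by independent data. Then each new result is standard Gaussian, conditionally on the past.

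*A volume estimate.* Let $M\ge2n+4$, and fix a unit vector $e\in\mathbb R^M$. Let $d_i$ be the distance of $\eta_i$ from $\operatorname{span}\{e,\eta_1,\dots,\eta_{i-1}\}$. Given $\theta$, $\psi$ and the earlier answers, $G\omega_i$ has distribution $N(0,\gamma^2I/M)$. Hence $Md_i^2/\gamma^2$ is a noncentral chi-square variable with at least $M-n$ degrees of freedom. It stochastically dominates the central one, so

$$\mathbb E\,d_i^{-2}\le\frac M{\gamma^2(M-n-2)}\le\frac2{\gamma^2}.$$

Also $\mathbb E\|(L\xi_i,\eta_i)\|^2=1+\gamma^2\le2$. By Jensen's inequality, the nonnegative variable

$$\Omega=\sum_{i=1}^n\log\frac{\|(L\xi_i,\eta_i)\|^2}{d_i^2}\qquad\text{satisfies}\qquad\mathbb E\,\Omega\le bn. \tag{4.2}$$

In particular, the $\eta_i$ are almost surely linearly independent. Denote their span by $\mathcal H$, and write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors. Then

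$$\operatorname{dist}(e,\mathcal H)^2=\frac{\operatorname{vol}(e,\eta_1,\dots,\eta_n)^2}{\operatorname{vol}(\eta_1,\dots,\eta_n)^2}\ge\exp(-\Omega).$$

Markov's inequality now proves (iii).

*What is learned about $\theta$.* Write $(\theta,\psi)=\Lambda g$, where $g$ is standard Gaussian and $\Lambda$ is the diagonal matrix of standard deviations. Let $f_1,\dots,f_n$ be obtained by Gram–Schmidt orthonormalization of the vectors $\Lambda(\xi_i,\eta_i)$, and let $R$ be the orthogonal projector onto their span.

Given $G$, the vector $f_i$ is determined by the numbers $\langle g,f_l\rangle$ with $l<i$, and $\langle g,f_i\rangle$ is conditionally standard Gaussian. The terms of $\Lambda Rg=\sum_i\langle g,f_i\rangle\Lambda f_i$ are thus martingale differences, and

$$\mathbb E\|\Lambda Rg\|^2=\mathbb E\operatorname{tr}(\Lambda^2R).$$

For every question in the span of the $\omega_i$ we have $\varphi=\langle\Lambda Rg,(\xi,\eta)\rangle$. Therefore

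$$\mathbb P\big(\varphi>\|(\xi,\eta)\|\big)\le\mathbb P(\|\Lambda Rg\|>1)\le\mathbb E\operatorname{tr}(\Lambda^2R). \tag{4.3}$$

In case (i) the right side equals $\beta^2n/k$.

*Proof of (ii).* Let $\Gamma$ be the leading $k\times k$ block of $R$. Then $0\le\Gamma\le I$ and

$$\operatorname{tr}(\Lambda^2R)\le\frac{\beta^2}{\ell}\sum_j\Gamma_{jj}\log L_j+\gamma^2. \tag{4.4}$$

Define $K:\mathcal H\to\mathbb R^k$ by $K\eta_i=\xi_i$. The range of $R$ is the graph $\{(FK\eta,\eta):\eta\in\mathcal H\}$, where $F$ is the positive diagonal matrix with

$$F_{jj}^2=\beta^2p_jM/\gamma^2\le(\beta/\gamma)^2\log L_j\le L_j.$$

It follows that $\Gamma=FK(I+K^*F^2K)^{-1}K^*F\le FKK^*F$. With $J=LF^{-1}$ we obtain

$$\det(I+J\Gamma J)\le\det(I+K^*L^2K)=\frac{\operatorname{vol}\big((L\xi_i,\eta_i)_{i\le n}\big)^2}{\operatorname{vol}\big((\eta_i)_{i\le n}\big)^2}\le\exp\Omega.$$

Let $w_1,\dots,w_k$ be orthonormal eigenvectors of $\Gamma^{1/2}J^2\Gamma^{1/2}$, and put $c_{ij}=(\Gamma^{1/2}w_i)_j^2$. Then $\sum_jc_{ij}\le1$ and $\sum_ic_{ij}=\Gamma_{jj}$. By concavity of the logarithm, and since $J_{jj}^2\ge L_j$,

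$$\log\det(I+J\Gamma J)=\sum_i\log\Big(1+\sum_jc_{ij}J_{jj}^2\Big)\ge\sum_j\Gamma_{jj}\log L_j.$$

So the sum in (4.4) is at most $\Omega$, and (4.2) and (4.3) give (ii). □

To embed this game in $\mathcal T$, we first use part of the error allowance to cancel most of $C$ in the directions that violate (2.2).

**Lemma 7** *Let $\delta=1$, $a\ge4$, and let $k\ge1$ be an integer with $3k-2\le\kappa(a)$. There are a subspace $\mathcal Y_1\subset\mathcal Y$ of dimension at most $k$, an operator $T_1$ with $\mathcal R(T_1-C)\subset\mathcal Y_1$, and vectors $e_1,\dots,e_k$ with the following properties. The pairs $(T_1e_j,e_j)$ are orthonormal in $\mathcal Y\times\mathcal X$, and the quantities*

$$\Sigma(z)=\|Ez\|^2-\|(T_1-C)z\|^2,\qquad\xi_j(z)=\langle T_1z,T_1e_j\rangle+\langle z,e_j\rangle$$

*satisfy, for all $z\in\mathcal X$,*

$$\Sigma(z)\ge\rho^2\operatorname{dist}(Cz,\mathcal Y_1)^2,\qquad\Sigma(z)\ge\sum_{j=1}^k(t_{3j-2}/4)^2\,\xi_j(z)^2. \tag{4.5}$$

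*Proof:* Put $b_j=t_{3j-2}/2>2$. Since $\kappa(b_j)\ge3j-2$, we can choose successively vectors $v_j$ that violate (2.2) for $t=b_j$ and satisfy

$$\langle v_i,v_j\rangle=\langle Cv_i,Cv_j\rangle=\langle Ev_i,Ev_j\rangle=0\quad(i<j),\qquad\|Ev_j\|=1.$$

Let $\pi_j(z)=\langle Ez,Ev_j\rangle$, $\Pi z=\sum_j\pi_j(z)v_j$ and $q_j=1-b_j^{-2}$. Define

$$T_1z=Cz-\sum_jq_j\pi_j(z)Cv_j,\qquad\mathcal Y_1=\operatorname{span}\{Cv_j\}.$$

Then

$$\Sigma(z)=\|E(I-\Pi)z\|^2+\sum_j\pi_j(z)^2\big(1-q_j^2\|Cv_j\|^2\big). \tag{4.6}$$

Write $\|z\|_1^2=\|T_1z\|^2+\|z\|^2$. As $T_1v_j=b_j^{-2}Cv_j$, the $v_j$ are orthogonal for this norm. The violation of (2.2) gives

$$1-q_j^2\|Cv_j\|^2\ge(q_j-q_j^2)\|Cv_j\|^2+q_jb_j^2\|v_j\|^2=(b_j^2-1)\|v_j\|_1^2.$$

So all terms of (4.6) are nonnegative. The first is at least $\rho^2\|Cz-C\Pi z\|^2$, which proves the first part of (4.5).

Put $\mu_j=b_j^2/4\le b_j^2-1$, and let $S$ represent the form $\Sigma$ in the inner product of $\|\cdot\|_1$. On $\operatorname{span}\{v_1,\dots,v_j\}$ we have $\Sigma\ge\mu_j\|\cdot\|_1^2$. Hence the spectral subspace of $S$ for $[\mu_j,\infty)$ has dimension at least $j$. Choose $e_j$ in this subspace so that $e_1,\dots,e_k$ are orthonormal for $\|\cdot\|_1$. Bessel's inequality yields

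$$\Sigma(z)=\int_0^\infty\|\mathbf 1_{[\mu,\infty)}(S)z\|_1^2\,d\mu\ge\int_0^\infty\sum_{j:\,\mu_j\ge\mu}\xi_j(z)^2\,d\mu=\sum_j\mu_j\,\xi_j(z)^2.\qquad\square$$

**Theorem 8** *For $\tau\ge1$ and $0<\rho<1$ there are constants $a\ge2$ and $c>0$, depending only on $\tau$ and $\rho$, such that*

$$\Phi_a(\delta)\le c\,\big(1+N_\tau^{\rm ran}(\delta)\big)$$

*for every $C$ with nonclosed range, every $D$ and every $\delta>0$.*

*Proof:* Dividing operators and data by $\delta$, we may assume $\delta=1$. Put

$$\beta=160\tau,\qquad\gamma=\rho/2000,\qquad a=4(\beta/\gamma)^4.$$

Consider a randomized method that uses at most $n-1$ evaluations and succeeds with probability at least $1/2$ on every admissible pair. Below, $O(\cdot)$ involves constants that depend only on $\tau$ and $\rho$. We must show that $\Phi_a(1)=O(n)$.

*Step 1: a random problem.* Take $k$ and the objects of Lemma 7. Let $\mathcal Z\subset\mathcal X$ be a subspace of finite dimension $M$, where $M=0$ or $M\ge k$. Assume that $\|Cz\|\ge\sigma\|z\|$ on $\mathcal Z$ for some $\sigma\ge a$, and that all $z\in\mathcal Z$ satisfy

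$$(T_1-C)z=0,\qquad Cz\perp\mathcal Y_1,\qquad Cz\perp T_1e_j,\qquad z\perp e_j\qquad(1\le j\le k). \tag{4.7}$$

These are at most $4k$ linear conditions. Let $U:\mathbb R^M\to\mathcal Y$ be an isometry onto $C\mathcal Z$, and put

$$L_j=\min\{t_{3j-2}/4,\sigma\}>a/4,\qquad\zeta(z)=U^*Cz=U^*T_1z,\qquad\omega(z)=(L\xi(z),\zeta(z)).$$

By (4.5), for all $z\in\mathcal X$,

$$\|\omega(z)\|\le\frac2\rho\,\Sigma(z)^{1/2},\qquad\|\xi(z)\|\le\frac4a\,\Sigma(z)^{1/2}. \tag{4.8}$$

Since $\mathcal R(C)$ is not closed, $C^*$ is not bounded below on any closed subspace of finite codimension. Hence there is a unit vector $u$ with $\|C^*u\|\le1$ that is orthogonal to $\mathcal Y_1$, to $C\mathcal Z$ and to all $T_1e_j$. Let $\eta(z),\varphi(z)$ be the answer (4.1) to the question $\omega(z)$, and define

$$Tz=T_1z+UG\omega(z)+\varphi(z)u,\qquad y^\delta=4\tau u. \tag{4.9}$$

Then $U^*Tz=\eta(z)$, and each evaluation of $T$ can be simulated by one question.

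*Step 2: admissibility.* With probability at least $0.88$,

$$\|G\|\le\rho/8,\qquad\|\psi\|\le\rho/20,\qquad8\tau\le\|\theta\|\le100\beta. \tag{4.10}$$

To see this, recall that a standard Gaussian $r\times s$ matrix has expected norm at most $\sqrt r+\sqrt s$ [18, Thm. 7.3.1]. Thus $\mathbb E\|G\|\le2.5\gamma$, and by Markov's inequality each of the three upper bounds fails with probability at most $0.01$. For the lower bound,

$$\mathbb P(\|\theta\|\le\beta/20)\le\exp(\tfrac12)\,\mathbb E\exp(-200\|\theta\|^2/\beta^2)=\exp(\tfrac12)\prod_j(1+400p_j)^{-1/2}<0.09.$$

Assume (4.10). By (4.8),

$$\|(T-T_1)z\|\le\big(\|G\|+\|\psi\|(1+\|G\|)\big)\|\omega(z)\|+\|\theta\|\|\xi(z)\|\le\Sigma(z)^{1/2}.$$

The ranges of $T-T_1$ and $T_1-C$ are orthogonal, so $T\in\mathcal T$.

Next put $\xi=4\tau\theta/\|\theta\|^2$, so that $\|\xi\|\le1/2$. The equation $\zeta+G(L\xi,\zeta)=0$ has a solution with $\|\zeta\|\le\|L\xi\|\le\sigma/2$. Choose $z\in\mathcal Z$ with $Cz=U\zeta$, and let $x=z+\sum_j\xi_je_j$. Then $\|x\|\le1$. By (4.7), $\xi(x)=\xi$ and $\zeta(x)=\zeta$, whence $\eta(x)=0$ and $\varphi(x)=4\tau$. Thus $Tx-y^\delta=\sum_j\xi_jT_1e_j$ has norm at most $1/2$, and the pair (4.9) is admissible.

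*Step 3: success wins the game.* Suppose that $x^\delta$ satisfies (2.1), and let $r=Tx^\delta-y^\delta$. The numbers $\xi_j(x^\delta)$ and the entries of $\eta(x^\delta)$ are the coefficients of $(r,x^\delta)$ with respect to an orthonormal system in $\mathcal Y\times\mathcal X$. This system consists of the pairs $(T_1e_j,e_j)$ and the columns of $U$ paired with zero. Hence $\|(\xi(x^\delta),\eta(x^\delta))\|\le\sqrt2\,\tau$. On the other hand,

$$\varphi(x^\delta)=4\tau+\langle r,u\rangle-\langle x^\delta,C^*u\rangle\ge2\tau.$$

Use $\omega(x^\delta)$ as the $n$th question. The event $\varphi>\|(\xi,\eta)\|$ then has probability at least $0.44$. This remains true for a suitable fixed value of the method's random seed, so Lemma 6 applies.

*Step 4: the number of terms in (2.3).* Take $M=0$, $\sigma=a$ and $p_j=1/k$. Lemma 6(i) gives $k\le3\beta^2n$ whenever $3k-2\le\kappa(a)$. Hence $\kappa:=\kappa(a)$ is finite, and $\kappa=O(n)$. From now on let

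$$k=\lceil\kappa/3\rceil,\qquad M=2n+4+k,\qquad m=M+4k+\kappa=O(n).$$

If $s_m\le8a$, then inserting this $m$ into (2.3) finishes the proof.

Otherwise put $\sigma=s_m/4>2a$. The spectral subspace of $E$ for $(s_m/2,\infty)$ has dimension greater than $m$. Its intersection with $\mathcal W_a$ therefore has dimension greater than $M+4k$. On this intersection (2.2) gives

$$\|Cz\|^2\ge(s_m^2/4-a^2)\|z\|^2\ge\sigma^2\|z\|^2.$$

We choose in it an $M$-dimensional subspace $\mathcal Z$, subject to (4.7) if $k\ge1$.

*Step 5: the terms $j\ge1$.* Let $k\ge1$ and $\ell=\sum_j\log L_j$. Either $\ell<M$, or Steps 1–3 and Lemma 6(ii) give $0.44\le\beta^2bn/\ell+\gamma^2$. In both cases $\ell=O(n)$. As the $t_j$ are nonincreasing,

$$\sum_{j=1}^{\kappa}\log\big(3+\min\{t_j,s_m\}\big)\le3\sum_{j=1}^k\log(3+4L_j)\le6\ell=O(n).$$

*Step 6: the term $j=0$.* Use the game without the variables $\xi$, so that $G$ is $M\times M$. With $U$ an isometry onto $C\mathcal Z$ as before and a unit vector $e\in\mathbb R^M$, let

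$$T=C+UGU^*C,\qquad y^\delta=\tfrac12\sigma Ue.$$

With probability at least $0.99$ we have $\|G\|\le\rho/8$. Then $T\in\mathcal T$, and the vector $z\in\mathcal Z$ with $Cz=\frac12\sigma U(I+G)^{-1}e$ is an exact solution of norm at most one.

A successful output satisfies $\|(I+G)U^*C(2x^\delta/\sigma)-e\|\le2\tau/\sigma$. After fixing the seed, Lemma 6(iii) gives $\log(\sigma/(2\tau))=O(n)$. Thus $\log(3+s_m)=O(n)$, and all contributions to (2.3) have been bounded. □

By Theorems 4 and 8, whatever a randomized method achieves with $n\ge1$ evaluations and tolerance $\tau$, Algorithm I achieves with $c'n$ evaluations and tolerance $\tau'$. The constants $c'$ and $\tau'$ depend only on $\tau$ and $\rho$.

In the following consequences $\sigma_n(\cdot)$ denotes the $n$th singular value.

**Corollary 9** *Let $\rho>0$ and let $\mathcal R(C)$ be nonclosed. The following statements hold for both $N_\tau$ and $N_\tau^{\rm ran}$.*

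*(a) There is a $\tau$ for which the cost is finite for all $\delta>0$ if and only if $E^2-q^2C^*C$ has compact positive part for some $q\in(0,1)$.*

*(b) Let $C$ be compact with $\sigma_n(C)\ge cn^{-p}$ for some $c,p>0$. There is a $\tau$ for which the cost is $O(\log(1/\delta))$ if and only if there are $a\ge2$ and $r>0$ such that $t_1t_2\cdots t_{\kappa(a)}\le\delta^{-r}$ for all small $\delta$.*

*Proof:* The number $\kappa(a)$ is finite for all $\delta$ exactly when $E^2-(1-a^{-2})C^*C$ has compact positive part. With (2.4) and Theorems 4 and 8, this proves (a).

In (b) we have $s_m\ge\rho\,\sigma_{m+1}(C)$. For small $\delta$, each $m$ therefore satisfies $s_m\ge\delta^{1/2}$ or $m\ge c'\delta^{-1/(2p)}$. Hence

$$\Phi_a(\delta)\ge\min\Big\{c'\delta^{-1/(2p)},\ \sum_{j=0}^{\kappa(a)}\log\big(3+\min\{t_j,\delta^{-1/2}\}\big)\Big\}. \tag{4.11}$$

For $j\ge1$ we have $t_j\le1+\|E\|/\delta$, so the $j$th term is at least $\frac13\log t_j$ for small $\delta$. This proves necessity. For sufficiency take $m=0$ in (2.3) and use $3+t_j\le t_j^3$. □

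We say that the cost is *of order* $f(\delta)$ if, for every sufficiently large $\tau$, both $N_\tau(\delta)$ and $N_\tau^{\rm ran}(\delta)$ lie between positive multiples of $f(\delta)$ for all small $\delta$.

**Corollary 10** *Let $\rho>0$, and let $C$ be compact with $\sigma_n(C)\asymp n^{-p}$, $p>0$.*

*(a) If $D=KC$ with $K$ compact, in particular if $D=0$, the cost is of order $\log(1/\delta)$.*

*(b) If $D$ has rank $k$, the cost is at most of order $(k+1)\log(1/\delta)$. It has this order if $D$ maps $\mathcal N(C)$ onto $\mathcal R(D)$. The constant factors are independent of $k$.*

*(c) If $\|Ez\|=\lambda\|Cz\|$ for all $z$, with $\lambda\ge1$, the cost is of order $\delta^{-1/p}$.*

*Proof:* Since $\Phi_a$ is nonincreasing in $a$, it suffices to estimate it for each $a$ with $1-a^{-2}>\rho^2$.

In (a), $\kappa(a)$ is at most the number of $n$ with $\sigma_n(K)^2>1-a^{-2}-\rho^2$. In (b), $\kappa(a)\le k$, and the additional hypothesis gives $t_k\ge c/\delta$. Both statements now follow from (2.4) and (4.11).

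In (c), $\kappa(a)$ counts the $n$ with $(\lambda^2-1+a^{-2})\sigma_n(C)^2>(a^2-1)\delta^2$, so $\kappa(a)\asymp\delta^{-1/p}$. For the upper bound choose $m\asymp\delta^{-1/p}$ with $s_m\le\delta$ in (2.3). □

## 5 Existence of adjoint-free regularization methods

We now drop all demands on cost and rate. A deterministic adjoint-free method, with arbitrary rules, *regularizes* $\mathcal T$ if $x^\delta\to x^\dagger$ as $\delta\to0$ for every $T\in\mathcal T$, every $y\in\mathcal R(T)$ and all data with $\|y^\delta-y\|\le\delta$. Each run must be finite, but no uniform bound on its length is required.

**Theorem 11** *Let $0\le\rho<1$ and let $\mathcal R(C)$ be nonclosed. A deterministic adjoint-free method that regularizes $\mathcal T$ exists if and only if $H=E^2-C^*C$ has compact positive part $H_+$. If $H_+$ is not compact, every deterministic adjoint-free method fails to converge, even weakly, for some $T\in\mathcal T$, some $y\in\mathcal R(T)$ and some sequence of data. If $C$ is compact, this $T$ can be chosen compact.*

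*Proof:* Let $H_+$ be compact. We use the residual method over all operators consistent with the evaluations. Evaluate $T$ on the first $\lceil1/\delta\rceil$ vectors of a fixed orthonormal basis. Consider all pairs $(T',x')$ such that $T'\in\mathcal T$ reproduces these values and $\|T'x'-y^\delta\|\le\delta$. Choose such a pair $(T_\delta,x^\delta)$ with $\|x^\delta\|$ within $\delta$ of the infimum. Then $\|x^\delta\|\le\|x^\dagger\|+\delta$. Moreover $T_\delta\to T$ strongly, because $\mathcal T$ is bounded.

Suppose that $x^\delta\rightharpoonup x$ along a sequence $\delta\to0$, and put $v_\delta=x^\delta-x$. Then $T_\delta v_\delta\to y-Tx$ in norm, while $Cv_\delta\rightharpoonup0$. Expanding (1.3) gives

$$\|T_\delta v_\delta\|^2\le2\langle Cv_\delta,T_\delta v_\delta\rangle+\langle H_+v_\delta,v_\delta\rangle\longrightarrow0.$$

Thus $Tx=y$. The norm bound forces $x=x^\dagger$ and $\|x^\delta\|\to\|x^\dagger\|$, so $x^\delta\to x^\dagger$.

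Now let $H_+$ be noncompact. There are $h>0$ and a closed infinite-dimensional subspace $\mathcal V$ on which $\|Ev\|^2\ge\|Cv\|^2+h^2\|v\|^2$. Let $\Pi$ be the bounded projector onto $\mathcal V$ that is orthogonal for the form $\langle E\cdot,E\cdot\rangle$. The operator $T_*=C(I-\Pi)$ vanishes on $\mathcal V$, and

$$\|(T_*-C)z\|^2=\|C\Pi z\|^2\le(1-h^2/\|E\|^2)\|Ez\|^2.$$

Hence there is an $\varepsilon>0$ such that $T_*+KE\in\mathcal T$ whenever $\|K\|\le2\varepsilon$.

We first construct an operator $T_0=T_*+K_0E$, with $K_0$ compact and $\|K_0\|\le\varepsilon$, that has nonclosed range and vanishes on an infinite-dimensional subspace $\mathcal V'\subset\mathcal V$. If $\mathcal R(T_*)$ is not closed, take $T_0=T_*$. Otherwise $\mathcal R(T_*)$ has infinite codimension, because it is contained in the nonclosed space $\mathcal R(C)$. Choose orthonormal vectors $f_i\perp\mathcal R(T_*)$, and $E$-orthonormal vectors $v_i\in\mathcal V$ whose $E$-orthogonal complement $\mathcal V'$ in $\mathcal V$ is infinite-dimensional. Put

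$$T_0z=T_*z+\varepsilon\sum_{i\ge1}2^{-i}\langle Ez,Ev_i\rangle f_i.$$

Then $f_i\in\mathcal R(T_0)$ and $T_0^*f_i\to0$, so $\mathcal R(T_0)$ is not closed.

Suppose that a method converges weakly for all $T\in\mathcal T$ with $T-T_*$ compact. Starting with $x_0=0$, we construct finite rank perturbations $T_j$ of $T_0$ and vectors $x_j$.

Given $T_{j-1}$, its range is not closed, so $T_{j-1}^\dagger$ is unbounded. We can therefore choose $u_j\in\mathcal R(T_{j-1})$ with

$$\|u_j\|\le4^{-j}\min\{\varepsilon,\delta_1,\dots,\delta_{j-1}\},\qquad\|T_{j-1}^\dagger y_j\|>j,\quad\text{where }y_j=T_{j-1}x_{j-1}+u_j.$$

By weak lower semicontinuity of the norm, there is a $\delta_j\in(0,1/j]$ for which the method, run with $T_{j-1}$, $y_j$ and $\delta_j$, returns a vector of norm greater than $j$. Call this the $j$th run.

Choose $w_j\in\mathcal V'$ with $\|Ew_j\|=1$ that is $E$-orthogonal to $w_1,\dots,w_{j-1}$ and to the finitely many vectors evaluated in runs $1,\dots,j$. Set

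$$T_jz=T_{j-1}z+2^j\langle Ez,Ew_j\rangle u_j,\qquad x_j=x_{j-1}+2^{-j}w_j.$$

Then $T_{j-1}w_j=0$ and $T_jx_j=y_j$.

Since $\sum_j2^j\|u_j\|\le\varepsilon$, all $T_j$ belong to $\mathcal T$. They converge in norm to some $T\in\mathcal T$ with $T-T_*$ compact. Since $\|w_j\|\le1/h$, the $x_j$ converge to some $x$. For $y=Tx$,

$$\|y-y_j\|\le\sum_{i>j}\|u_i\|\le\delta_j.$$

Moreover, $T$ agrees with $T_{j-1}$ on all vectors evaluated in the $j$th run. Run with $T$, $y_j$ and $\delta_j$, the method thus returns a vector of norm greater than $j$. This contradicts weak convergence. If $C$ is compact, then so are all operators in this construction. □

For $D=\varepsilon I$ and compact $C$, the operator $H_+$ is not compact. So no fixed accuracy of $C$ in the operator norm, however high, can replace the adjoint. With the adjoint, Landweber's iteration regularizes the equation for every bounded operator [10].

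## 6 Image deblurring

### 6.1 Space invariant error bounds

Let $\mathcal X=\mathcal Y=L^2(\mathbb R^d)$ and $\rho>0$. Let $C\ne0$ and $D$ be convolutions with integrable kernels and transfer functions $\hat c$ and $\hat d$. The true blur $T\in\mathcal T$ may vary in space. The range of $C$ is not closed, and a Fourier multiplier is compact only if it vanishes.

By Theorem 11, deterministic adjoint-free regularization is possible exactly when

$$\rho^2|\hat c|^2+|\hat d|^2\le q^2|\hat c|^2\quad\text{everywhere} \tag{6.1}$$

with $q=1$. By Corollary 9(a), criterion (2.1) can be met at finite cost for all noise levels, with a fixed $\tau$, exactly when (6.1) holds with some $q<1$. In that case $\kappa(a)=0$ for large $a$, and $O(\log(1/\delta))$ evaluations suffice.

Condition (6.1) with $q<1$ says that all $T\in\mathcal T$ satisfy (1.2) with constant $q$, after rescaling $C$. For these classes the assumption of Donatelli and Hanke, with $1/2$ replaced by $1$, is therefore necessary as well as sufficient.

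### 6.2 Boundary conditions

Let $C=(I-\Delta)^{-1}$ on the torus $(\mathbb R/2\pi\mathbb Z)^2$, a blur with periodic boundary conditions. Let $\Gamma=\{x_2=0\}$ be the line along which the upper and lower edges of the image are joined. An uncertain treatment of these edges is described by

$$\|Dz\|^2=\mu^2\Big(\|Cz\|^2_{H^{-1/2}(\Gamma)}+\|\partial_2Cz\|^2_{H^{-3/2}(\Gamma)}\Big).$$

Separation of variables shows that, for large enough $\mu$, the class $\mathcal T$ contains the same filter with Dirichlet or Neumann conditions on these edges.

**Proposition 12** *For every $\mu>0$ and $0<\rho<1$, the cost for this class is of order $\delta^{-1/2}$.*

*Proof:* The operator $D$ splits according to the frequency $n\in\mathbb Z$ in $x_1$. Each block has rank two and norm $O((1+|n|)^{-2})$, because

$$\sum_l(1+n^2+l^2)^{-2}\asymp(1+|n|)^{-3},\qquad\sum_ll^2(1+n^2+l^2)^{-2}\asymp(1+|n|)^{-1}.$$

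Thus $\sigma_j(D)\le cj^{-2}$. Let $1-a^{-2}\ge\rho^2$. For $t\ge a$, a violation of (2.2) implies $\|Dz\|^2>(t^2-1)\delta^2\|z\|^2$. Hence $2<t_j\le1+cj^{-2}/\delta$ for $1\le j\le\kappa(a)$. Taking $m=0$ in (2.3) gives $\Phi_a(\delta)=O(\delta^{-1/2})$.

For the converse choose $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$. For $n,r\ge1$ define $z_n$ by $Cz_n=\cos(nx_1)\chi(rnx_2)$. Then

$$\|Cz_n\|^2\le\frac c{rn},\qquad\|z_n\|^2\le c(rn)^3,\qquad\|Dz_n\|^2\ge\frac{\mu^2r^2}{cn}.$$

Fix $r$ so large that $\|Dz_n\|^2\ge2\|Cz_n\|^2$ for all $n$. For $n\le c'\delta^{-1/2}$ we then have $\|Dz_n\|^2>\|Cz_n\|^2+a^2\delta^2\|z_n\|^2$. The $z_n$ are orthogonal for all three forms, so $\kappa(a)\ge\lfloor c'\delta^{-1/2}\rfloor$. □

The number of singular values of $C$ above $\delta$, which is the number of resolvable pixels, is of order $\delta^{-1}$. The cost is therefore proportional to the number of resolvable pixels along the boundary. By Proposition 12 and Corollary 10(b), the fact that $T-C$ has low rank or stems from the boundary cannot by itself guarantee the small iteration counts observed in [8]. An explanation of those counts has to use more about the particular operators or images.

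### 6.3 Errors of lower order

Corollary 10(a) allows error terms of arbitrary size, provided that they are of lower order than $C$. Emission tomography gives an example. Let $C$ be the Radon transform on the unit disc, and let $T=R_w$ be the transform with a smooth attenuation weight $w$, where $0<w_0\le w\le1$.

For a smooth weight $v$, the operator $R_v^*R_v$ is a classical pseudodifferential operator of order $-1$ [17]. Its principal symbol is a fixed positive multiple of $|\xi|^{-1}\sum_\pm v(x,\pm\xi^\perp/|\xi|)^2$. For $1-w_0<\rho<1$, Gårding's inequality applied to $\rho^2R_1^*R_1-R_{w-1}^*R_{w-1}$ gives (1.3) with $\|Dz\|=\mu\|z\|_{H^{-1}(\mathbb R^2)}$ for some $\mu$.

Since $\|Cz\|\asymp\|z\|_{H^{-1/2}(\mathbb R^2)}$ for $z$ supported in the disc, we have $D=KC$ with $K$ compact. Given such $\rho$ and $\mu$, Algorithm I needs $O(\log(1/\delta))$ attenuated projections and no attenuated backprojection.

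## 7 Summary

For the classes (1.3), with $C$ of nonclosed range, we have characterized when deterministic regularization without the adjoint is possible. For $\rho>0$ we have also shown that the worst-case cost of meeting the discrepancy principle with a bounded reconstruction is (2.3), up to constant factors in cost and tolerance, with or without randomization. A deflated version of the correction step of Donatelli and Hanke attains this cost.

The lower bounds concern whole classes and do not exclude faster convergence for a particular operator. Work with $C$ and $D$ is not counted, the constants are far from optimized, and the algorithm has not been tested numerically.
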